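\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\shortsection[1]{\vspace{6pt}{\noindent\bf #1.}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\title{Logarithmically Many Neighbors Connect\\ a Log-Concave Sample in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based learning usually begins by joining each example to its $k$ nearest neighbors. The standard advice is to take $k$ of order $\log n$, so that a cluster of $n$ examples stays connected. However, the finite-sample guarantees behind this advice require degrees exponential in the dimension. We remove the dimension for log-concave data. For every $d$, every $n$, and every log-concave distribution on $\RR^d$, the Euclidean $k$-nearest neighbor graph is connected with probability $1-\delta$ once $k\ge C\log(n/\delta)$, where $C$ is an absolute constant. It also survives the deletion of any $k/C$ vertices. For densities within a factor $\kappa$ of log-concave, the worst-case threshold has order $\kappa\log n$ in every dimension. For an arbitrary norm, $O(\kappa(d+\log n)\log n)$ neighbors suffice. In contrast, the mutual nearest neighbor graph of a Gaussian sample can need $n^{0.93}$ neighbors, and a density that is only unimodal can need $e^{\Omega(d)}$. The proof covers the sample instead of the input space, and shrinks this cover to one example using a new isoperimetric inequality for balls of fixed probability mass.
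\end{abstract}

\section{Introduction}
Nearest neighbor graphs underlie much of unsupervised and semi-supervised learning. Spectral clustering cuts them, manifold learning measures distances along them, and label propagation diffuses labels through them. All these methods treat different connected components as unrelated. A graph that breaks one cluster into pieces therefore passes an error to every later stage.

The usual rule of thumb for avoiding this error is $k\approx\log n$ \cite{luxburg}. Its justification comes from limits in which the dimension $d$ is fixed and $n$ grows, whereas the rule is applied to samples with far fewer than $2^d$ examples. In that regime neighbors need not be close, and a few examples can be the neighbors of many others \cite{hubs}. How many neighbors are then needed to keep a single cluster connected? Must that number grow with the dimension?

Existing finite-sample analyses pay an exponential price. Brito et al.\ \cite{brito} and Maier, Hein and von Luxburg \cite{maier} cover the support with small cells and require an example in every cell. The explicit bound in \cite{maier} needs $k$ of order $4^d(f_{\max}/f_{\min})\log n$, where $f_{\max}$ and $f_{\min}$ bound the density on the cluster. Chaudhuri, Dasgupta, Kpotufe and von Luxburg \cite{cdkl} replace $4^d$ by $d$ after stretching every neighborhood radius by $\sqrt2$. For locally uniform data, this multiplies the degree by $2^{d/2}$. They ask, for a closely related linkage algorithm, whether the stretching can be dropped without an exponential $k$. These guarantees also need a density bounded away from zero and enough examples to resolve the geometry of the cluster.

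In this paper, we settle the question for the unmodified $k$-nearest neighbor graph on log-concave clusters. The class includes all Gaussians, uniform distributions on convex bodies, and products of exponential or logistic distributions. The answer is that order $\log n$ neighbors suffice, with no condition on the dimension, the covariance, or the shape of the support.

\shortsection{Contributions}
We phrase our sampling argument in terms of the \emph{sample cover} of Zhu, An and Huang \cite{zhu}. To study invariant models, they represent a dataset by a subset from which the other examples are reached along chains of orbits. This avoids the cost of covering the input space. We take the orbit of an example to be a ball of fixed probability mass around it. The smallest sample cover then has one example per connected component, and we show that each fresh batch of examples shrinks a cover by a constant factor in expectation.

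This step needs every partition of the space to have a boundary about as massive as one neighborhood. We prove that this holds for all log-concave distributions, with absolute constants (Theorem~\ref{thm:boundary}). Connectivity follows, together with bounds on vertex and edge cuts (Theorem~\ref{thm:main}).

We then show that the resulting number of neighbors is optimal, that the mutual graph has no such guarantee, and that unimodality cannot replace log-concavity (Proposition~\ref{prop:lower}). Finally, we derive dimension-free guarantees for cluster identification and for corrupted samples.

\section{Preliminaries}\label{sec:prelim}
\shortsection{Nearest neighbor graphs}
Fix a norm $\|\cdot\|$ on $\RR^d$, with closed balls $B(x,r)$. Let $\cS=\{X_1,\dots,X_n\}$ be drawn i.i.d.\ from a distribution $P$ with a density, and let $1\le k<n$. The \emph{$k$-nearest neighbor graph} $G_k$ joins two examples if either is among the $k$ nearest neighbors of the other. The \emph{mutual} graph joins them if each is. An example is not its own neighbor, and ties have probability zero. Logarithms are natural.

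\shortsection{Log-concavity}
A distribution $\mu$ is \emph{log-concave} if it has a density $f$ such that $\log f:\RR^d\to[-\infty,\infty)$ is concave. We say that $P$ is \emph{within a factor $\kappa$ of log-concave} if
\begin{equation}\label{eq:sandwich}
a\mu\le P\le b\mu\qquad\text{for a log-concave $\mu$ and numbers $a,b>0$ with } b/a\le\kappa .
\end{equation}
Then $a\le1\le b\le\kappa$. For example, a density between $f_{\min}$ and $f_{\max}$ on a convex body, and zero elsewhere, has $\kappa=f_{\max}/f_{\min}$.

\shortsection{Balls of fixed mass}
For $q\in(0,1)$, let $r_q(x)$ be the radius with $\mu(B(x,r_q(x)))=q$, and write $B_q(x)=B(x,r_q(x))$. Appendix~\ref{app:tools} checks that this radius is unique. A Borel set $W$ \emph{bisects} $B_q(x)$ if $\mu(B_q(x)\cap W)=q/2$.

\section{Connectivity of Nearest Neighbor Graphs}
We first use sample covers to reduce connectivity to a property of boundaries (Section~\ref{sec:cover}). We then establish that property for log-concave distributions (Section~\ref{sec:boundary}) and combine the two results (Section~\ref{sec:main}). In the first two subsections, $\mu$ is log-concave and its support $\Omega$, which is convex, is assumed compact. The final theorem does not need compactness.

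\subsection{Sample Cover Induced by Neighborhoods}\label{sec:cover}
Fix $p>0$ and $L\ge1$ with $Lp<1$. We call $\cO(x)=B_{Lp}(x)$ the \emph{orbit} of $x$. Let $H(\cS)$ be the graph that joins two examples when one lies in the orbit of the other. For suitable $p$, it is a subgraph of $G_k$ with high probability.

\begin{definition}[Sample cover induced by neighborhoods]
A subset $\hat\cS\subseteq\cS$ is a \emph{sample cover} if every example is joined to a member of $\hat\cS$ by a path in $H(\cS)$. The \emph{sample covering number} $N(\cS)$ is the smallest size of a sample cover.
\end{definition}

This adapts the resolution-zero cover of \cite{zhu}, with the added requirement that chains pass through examples. The graph $H(\cS)$ is connected exactly when $N(\cS)=1$.

Assigning each point of the space to a representative in its orbit divides the space into territories. Two representatives can be replaced by one as soon as fresh examples form an edge between their territories. The next definition measures how likely this is.

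\begin{definition}[Thick boundaries]
The \emph{boundary} of a Borel set $W$ is
\[
\partial W=\{y\in W:\mu(\cO(y)\setminus W)\ge p/4\}\ \cup\ \{y\notin W:\mu(\cO(y)\cap W)\ge p/4\}.
\]
We say that $\mu$ has \emph{$\gamma$-thick boundaries at $(p,L)$} if $\mu(\partial W)\ge\gamma p$ for every Borel set $W$ that bisects $B_p(x)$ for some $x\in\Omega$.
\end{definition}

Thick boundaries are all the geometry that the sampling argument needs. The proof of the next result is in Appendix~\ref{app:cover}.

\begin{proposition}\label{prop:cover}
Assume \eqref{eq:sandwich}, and let $p=k/(2Lbn)$. Suppose that $\mu$ has $\gamma$-thick boundaries at $(p,L)$, where $0<\gamma\le1/4$. Then the following hold for every $0<s\le\gamma k/(400L\kappa)$.
\begin{enumerate}
\item[(i)] With probability at least $1-9ne^{-s}$, the graph $G_k$ is connected and stays connected after the deletion of any set of at most $s$ vertices.
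\item[(ii)] If $\delta\in(0,1)$ and $s\ge4\log(n/\delta)$, then with probability at least $1-2\delta$, every $U\subset\cS$ with $1\le|U|\le n/2$ is joined to its complement by at least
\[
\frac s8\,\min\Big\{|U|,\ \frac{s}{2\log(n/\delta)}\Big\}
\]
edges of $G_k$.
\end{enumerate}
\end{proposition}

\subsection{Boundaries under Log-Concave Distributions}\label{sec:boundary}
The dimension can enter Proposition~\ref{prop:cover} only through $\gamma$ and $L$. Our geometric result bounds both. The proof is in Appendix~\ref{app:boundary}.

\begin{theorem}\label{thm:boundary}
Let $\mu$ be a compactly supported log-concave distribution on $\RR^d$.
\begin{enumerate}
\item[(a)] For the Euclidean norm, $L=8\cdot10^4$, and every $0<p<1/L$, the distribution $\mu$ has $\frac16$-thick boundaries at $(p,L)$.
\item[(b)] For every norm and every $0<p<1/2$, it has $\gamma$-thick boundaries at $(p,2)$, where $1/\gamma=2560\,(d+\log(1/p))$.
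\end{enumerate}
\end{theorem}

Part (a) rests on the length
\begin{equation}\label{eq:h}
h(x)=\sqrt{r_p(x)^2-r_{p/3}(x)^2}.
\end{equation}
For locally uniform data, $h$ has order $r_p/\sqrt d$. In general it adapts to anisotropy, corners and tails, and we never need to estimate it. We show instead that it controls two things at once. Two large subsets of $B_p(x)$ cannot be $2h(x)$ apart. Also, every point within $h(x)$ of $x$ has most of $B_p(x)$ in its orbit. Applying both facts to the bisected ball with the smallest $h$ forces a constant fraction of that ball into the boundary.

\subsection{Dimension-Free Guarantees}\label{sec:main}
Combining the two results gives our main theorem. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\in(0,1)$ with the following property. Let $d\ge1$ and $1\le k<n$, and let $P$ be within a factor $\kappa$ of log-concave on $\RR^d$. Then conclusions (i) and (ii) of Proposition~\ref{prop:cover} hold with
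\[
s=\frac{ck}{\kappa}\quad\text{for the Euclidean norm},\qquad
s=\frac{ck}{\kappa\,(d+\log n)}\quad\text{for every norm}.
\]
In particular, the Euclidean graph $G_k$ is connected with probability at least $1-\delta$ whenever
\[
k\ \ge\ c^{-1}\kappa\log(9n/\delta).
\]
\end{theorem}

For convex clusters, this removes the factor $4^d$ from the bound of \cite{maier}, along with its conditions on the boundary and the sample size. It also covers unbounded supports, including the examples farthest in the tails. Invertible linear maps preserve \eqref{eq:sandwich}, so the Euclidean bound holds for every fixed Mahalanobis distance.

For $\kappa=1$ and the Euclidean norm, the cut bounds are close to the best possible. The vertex connectivity has order $k$, which cannot be improved because some vertex has degree at most $2k$. Balanced cuts have $\Omega(k^2/\log n)$ edges, while the middle cut of any sample on a line has at most $k(k+1)/2$.

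\section{Optimality of the Guarantee}
One might hope for fewer neighbors, for the sparser mutual graph, or for a weaker assumption on the density. The following proposition gives an obstruction to each. The proof is in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For the Euclidean norm, each of the following graphs is disconnected with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] The graph $G_k$ with $k\le\min\{\kappa\log n/50,\sqrt n\}$, under a suitable distribution within a factor $\kappa$ of uniform on a box. Here $d\ge1$ and $\kappa\ge1$ may depend arbitrarily on $n$.
\item[(b)] The mutual graph with $k\le n^{0.93}$, under the standard Gaussian in a sufficiently large dimension $d=d(n)$.
\item[(c)] The graph $G_k$ with $n=\lfloor e^{d/300}\rfloor$ and $k\le n/3$, under a suitable density on $[0,1]^d$ whose superlevel sets are all convex.
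\end{enumerate}
\end{proposition}

By part (a) and Theorem~\ref{thm:main}, the worst-case number of neighbors is $\Theta(\kappa\log n)$, uniformly in the dimension, as long as $\kappa\log n\le\sqrt n$. Part (b) separates the two standard graphs, which have thresholds of the same order in the classical fixed-dimensional setting \cite{brito}. Part (c) shows that an exponential dependence on $d$ is unavoidable for general unimodal densities.

\section{Consequences for Clustering}
We record two applications for the Euclidean norm and then discuss the scope of the results. The proofs are in Appendix~\ref{app:main}.

\shortsection{Cluster identification}
To identify clusters by connected components, a graph must isolate each cluster and connect it internally \cite{maier}. For log-concave clusters, the first requirement implies the second.

\begin{corollary}\label{cor:mixture}
Draw $\cS$ from a finite mixture of distributions, each within a factor $\kappa$ of log-concave, and group the examples by the distribution that generated them. With probability at least $1-9ne^{-ck/\kappa}$, the connected components of $G_k$ are exactly the nonempty groups, unless some edge joins two groups.
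\end{corollary}

The bound does not depend on the number of clusters, their weights, or their relative scales. When the groups are isolated, one labeled example per group therefore determines all labels.

\shortsection{Testing for cluster structure}
A disconnected graph is evidence against a single log-concave cluster in any dimension. This stays true when some examples are corrupted.

\begin{corollary}\label{cor:robust}
Let $P$ be within a factor $\kappa$ of log-concave. With probability at least $1-9ne^{-ck/(2\kappa)}$, every dataset obtained from $\cS$ by replacing at most $ck/(2\kappa)$ examples with arbitrary points has a connected $k$-nearest neighbor graph, however ties are broken.
\end{corollary}

For $\kappa=1$ and $n\ge2k+2$, the tolerated number has the best order, since moving $k+1$ examples to one distant place disconnects the graph.

\shortsection{Limitations}
Our constants are large. The Euclidean proof gives $c\approx5\cdot10^{-9}$, so it establishes the scaling of $k$ and does not supply a practical value. We do not treat curved or nonconvex clusters, or the linkage algorithm in the question of \cite{cdkl}. For general norms, we do not know whether the factor $d+\log n$ is needed.

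\section{Related Work}
\shortsection{Results in fixed dimension}
Logarithmic $k$ was shown to suffice in \cite{brito} for densities bounded above and below on a regular support. For uniform planar data, \cite{xue,bbsw} prove upper and lower bounds of order $\log n$. Proposition~\ref{prop:lower}(a) uses the same kind of local obstruction, and the need for a density ratio already appears in \cite{cdkl}. Finite-sample results for clusters and cluster trees are given in \cite{maier,kpotufe,cdkl}, and recent work still uses thresholds with dimension-dependent constants \cite{kinger}. For a fixed smooth domain with a positive continuous density, Penrose's law for the longest spanning tree edge \cite{penrose} yields a leading constant that is bounded in $d$. That conclusion holds only as $n\to\infty$ with the distribution fixed.

\shortsection{Results in growing dimension}
H\"aggstr\"om and Meester \cite{haggstrom} show that two neighbors produce an infinite component for a homogeneous Poisson process in high dimension. Hu \cite{hu} obtains sharp connectivity laws, uniformly in the dimension, for fixed-radius graphs on the sphere. In both models all locations are equivalent. Our setting allows neighborhoods of very different sizes and strongly asymmetric neighbor relations. This asymmetry is studied in \cite{nrt,hubs}, and it drives Proposition~\ref{prop:lower}(b).

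\shortsection{Sources of the techniques}
The notion of a sample cover, in which we phrase the argument, comes from \cite{zhu}, which does not study neighborhood graphs. Merging components in independent rounds is a Bor\r{u}vka-type argument, used for vertex sampling in \cite{censor}. Deducing cut bounds by random deletion is a standard device in percolation. The midpoint argument in Step (I) of Appendix~\ref{app:boundary} is the proof of Gromov--Milman concentration given by Arias-de-Reyna, Ball and Villa \cite{abv}. To our knowledge, the stability of fixed-mass balls at the scale \eqref{eq:h}, and its use on an extremal bisected ball, are new.

\section{Conclusion}
We have shown that order $\log n$ nearest neighbors connect a log-concave sample in every dimension, and that this order is optimal. Sample covers reduce the problem to the mass of one boundary at a time, and log-concavity bounds that mass without reference to the dimension. Two questions remain: whether the same holds for every norm, and whether a mixture of $m$ overlapping log-concave distributions can produce more than $m$ components when $k$ is a large multiple of $m\log n$.

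\begin{thebibliography}{99}\small
\bibitem{abv} J. Arias-de-Reyna, K. Ball, and R. Villa. Concentration of the distances in finite dimensional normed spaces. \emph{Mathematika}, 45, 1998.
\bibitem{bbsw} P. Balister, B. Bollob\'as, A. Sarkar, and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. \emph{Advances in Applied Probability}, 37, 2005.
\bibitem{brito} M. Brito, E. Ch\'avez, A. Quiroz, and J. Yukich. Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. \emph{Statistics \& Probability Letters}, 35, 1997.
\bibitem{censor} K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn. Tight bounds on vertex connectivity under sampling. \emph{ACM Transactions on Algorithms}, 13, 2017.
\bibitem{cdkl} K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. \emph{IEEE Transactions on Information Theory}, 60, 2014. arXiv:1406.1546.
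\bibitem{dyer} M. Dyer and A. Frieze. Computing the volume of convex bodies: a case where randomness provably helps. \emph{Proceedings of Symposia in Applied Mathematics}, 44, 1991.
\bibitem{haggstrom} O. H\"aggstr\"om and R. Meester. Nearest neighbor and hard sphere models in continuum percolation. \emph{Random Structures \& Algorithms}, 9, 1996.
\bibitem{hu} W. Hu. Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377, 2026.
\bibitem{kinger} S. Kinger, L. Dyballa, and S. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.
\bibitem{kpotufe} S. Kpotufe and U. von Luxburg. Pruning nearest neighbor cluster trees. \emph{ICML}, 2011.
\bibitem{ls} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms}, 4, 1993.
\bibitem{luxburg} U. von Luxburg. A tutorial on spectral clustering. \emph{Statistics and Computing}, 17, 2007.
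\bibitem{maier} M. Maier, M. Hein, and U. von Luxburg. Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. \emph{Theoretical Computer Science}, 410, 2009.
\bibitem{nrt} C. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. \emph{Advances in Applied Probability}, 15, 1983.
\bibitem{penrose} M. Penrose. A strong law for the longest edge of the minimal spanning tree. \emph{Annals of Probability}, 27, 1999.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem{hubs} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem{xue} F. Xue and P. R. Kumar. The number of neighbors needed for connectivity of wireless networks. \emph{Wireless Networks}, 10, 2004.
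\bibitem{zhu} S. Zhu, B. An, and F. Huang. Understanding the generalization benefit of model invariance from a data perspective. \emph{NeurIPS}, 2021. arXiv:2111.05529.
\end{thebibliography}

\appendix
\section{Inequalities for Log-Concave Distributions}\label{app:tools}
We use two published inequalities for a log-concave distribution $\mu$. The second is needed only for general norms.

\begin{lemma}[\cite{prekopa}]\label{lem:prekopa}
If $A,A',E$ are Borel sets, $t\in(0,1)$, and $E\supseteq(1-t)A+tA'$, then $\mu(E)\ge\mu(A)^{1-t}\mu(A')^t$.
\end{lemma}

\begin{lemma}[\cite{dyer,ls}]\label{lem:iso}
Fix any norm. Let $Q$ be a convex body of diameter at most $\Delta$, and let $A,A'\subseteq Q$ be Borel sets at distance at least $\eta$. Then
\[
\mu\big(Q\setminus(A\cup A')\big)\ge\frac{\eta}{\Delta}\min\{\mu(A),\mu(A')\}.
\]
\end{lemma}

Write $F(x,r)=\mu(B(x,r))$. A convex combination of two balls is the ball with the combined center and radius. By Lemma~\ref{lem:prekopa}, $\log F$ is therefore jointly concave in $(x,r)$. Spheres have measure zero, so $F$ is continuous. As $r$ grows, $F(x,r)$ rises from $0$ to $1$, and concavity of its logarithm makes it strictly increasing wherever it lies in $(0,1)$. Hence $r_q(x)$ is well defined. It is $1$-Lipschitz in $x$ by the triangle inequality. By dominated convergence, $x\mapsto\mu(B_q(x)\cap W)$ is continuous for every Borel set $W$. In particular, $\partial W$ is Borel and
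\[
g_W(x)=\mu(B_p(x)\cap W)/p
\]
is continuous.

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:cover}}\label{app:cover}
\shortsection{Problem setup}
Let $\alpha=a\gamma p\le1$ and $M=\lceil1/\alpha\rceil\le2/\alpha$. A set of $\mu$-mass at least $\gamma p$ has $P$-mass at least $\alpha$. A batch of $M$ fresh examples therefore hits it with probability at least $1-1/e$. The assumption on $s$ gives $s\le n\alpha/200$ and $s\le k/6$.

\shortsection{Summary}
\textbf{(I)} Half of the sample is a sample cover. \textbf{(II)} The other half reduces it to one example. \textbf{(III)} Random deletion turns this into bounds on cuts of $H(\cS)$. \textbf{(IV)} These bounds transfer to $G_k$.

\shortsection{Step (I)}
Keep $p$ fixed, and let $\cS'$ be an i.i.d.\ sample from $P$ of any size $n'\ge1$. Let $\hat\cS$ consist of its first $\lceil n'/2\rceil$ examples. For $x\in\RR^d$, let $\pi(x)$ be the first member of $\hat\cS$ in $\cO(x)$. If there is none, let $\pi(x)$ be the first member of $\hat\cS$.

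Let $\mathcal E$ be the event that $\pi(y)\in\cO(y)$ for every $y\in\cS'\setminus\hat\cS$. Every orbit has $P$-mass at least $\alpha$, so
\[
\Pr(\mathcal E^c)\le (n'/2)\,e^{-n'\alpha/2}.
\]
On $\mathcal E$, each such $y$ is adjacent to $\pi(y)$ in $H(\cS')$, and $\hat\cS$ is a sample cover.

\shortsection{Step (II)}
Condition on $\hat\cS$, but not on $\mathcal E$. Reveal the remaining examples in $R=\lfloor n'/(4M)\rfloor$ rounds, each using two fresh batches of size $M$. After round $j$, consider the equivalence relation on $\hat\cS$ generated by
\begin{align*}
z&\sim\pi(y) &&\text{for $z\in\hat\cS$ and revealed $y\in\cO(z)$},\\
\pi(y)&\sim\pi(y') &&\text{for revealed $y,y'$ with $y'\in\cO(y)$}.
\end{align*}
Here ``revealed'' refers to the examples of rounds $1,\dots,j$. Let $N_j$ be the number of classes, so $N_0-1\le n'/2$. On $\mathcal E$, equivalent representatives are connected in $H(\cS')$. One representative per class is then a sample cover, and $N(\cS')\le N_j$.

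Condition on the first $j$ rounds. The territories $W=\pi^{-1}(\mathcal C)$ of the classes $\mathcal C$ partition $\RR^d$, so their functions $g_W$ sum to one. At most one class can have $g_W>1/2$ throughout $\Omega$. Take any other class $\mathcal C$, with territory $W$, and fix $z\in\mathcal C$. Almost surely $z\in\Omega$.

If $g_W(z)\le1/2$, then $\mu(\cO(z)\setminus W)\ge p/2\ge\gamma p$. With probability at least $1-1/e$, the next batch contains a point $y$ of this set. Since $\pi(y)\notin\mathcal C$, the class merges with another.

If $g_W(z)>1/2$, then $g_W$ takes the value $1/2$ on $\Omega$, by continuity and convexity of $\Omega$. Thus $\mu(\partial W)\ge\gamma p$. With probability at least $1-1/e$, the first batch contains some $y\in\partial W$. The part of $\cO(y)$ on the opposite side of $W$ from $y$ has mass at least $p/4\ge\gamma p$. The second batch contains a point $y'$ of that part with conditional probability at least $1-1/e$. Exactly one of $\pi(y),\pi(y')$ lies in $\mathcal C$, so the class again merges.

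Thus at least $N_j-1$ classes each merge with probability at least $(1-1/e)^2>1/3$. The number of classes falls by at least half the number that take part in merges. Hence
\[
\EE[N_{j+1}-1]\le\tfrac56\,\EE[N_j-1].
\]
Since $R\ge n'\alpha/8-1$, Markov's inequality and Step (I) give
\begin{equation}\label{eq:connected}
\Pr\big(N(\cS')>1\big)\le\frac{n'}2e^{-R/6}+\frac{n'}2e^{-n'\alpha/2}\le2n'e^{-n'\alpha/48}.
\end{equation}

\shortsection{Step (III)}
Keep each example of $\cS$ independently with probability $t\le1/2$, and call the result $\cS_t$. Given its size, $\cS_t$ is an i.i.d.\ sample from $P$. Orbits do not depend on the sample, so $H(\cS_t)$ is an induced subgraph of $H(\cS)$. Using \eqref{eq:connected} and $1-e^{-\alpha/48}\ge\alpha/50$, we obtain
\begin{equation}\label{eq:thin}
\Pr\big(N(\cS_t)>1\big)\le2n\big(1-t+te^{-\alpha/48}\big)^n\le2ne^{-tn\alpha/50}\le2ne^{-4ts}.
\end{equation}

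\emph{Vertex cuts.} Suppose that deleting some set of at most $s$ vertices, possibly empty, disconnects $H(\cS)$. Take $t=1/2$. With conditional probability at least $2^{-s-2}$, we discard that set and keep one chosen vertex from each of two remaining components. In that case $N(\cS_t)>1$. By \eqref{eq:thin}, such a set exists with probability at most $2^{s+2}\cdot2ne^{-2s}\le8ne^{-s}$.

\emph{Edge cuts.} Take $t=2\log(n/\delta)/s\le1/2$, and note that $1/t\le n$. Suppose that some $U$ with $1\le|U|\le n/2$ has $w\le(s/8)\min\{|U|,1/t\}$ crossing edges in $H(\cS)$. Choose $u\in U$ incident to at most $w/|U|<n/4$ of them. At least $n/4$ vertices outside $U$ are each incident to at most $2w/|U|$ crossing edges. One of these, $v$, is not adjacent to $u$.

Consider the event that $u$ and $v$ are kept, their neighbors across the cut are discarded, and no other crossing edge keeps both endpoints. It implies $N(\cS_t)>1$. The conditions on vertices other than $u,v$ are decreasing events. By Harris's inequality, their intersection has probability at least the product of their probabilities. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the event has conditional probability at least
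\[
t^2(1-t)^{3w/|U|}(1-t^2)^w\ge t^2\exp\big(-6tw/|U|-2t^2w\big)\ge t^2e^{-ts}.
\]
By \eqref{eq:thin}, such a $U$ exists with probability at most $2nt^{-2}e^{-3ts}\le2n^3(\delta/n)^6\le\delta$.

\shortsection{Step (IV)}
Given $X_i$, the number of other examples in $\cO(X_i)$ is binomial with mean at most $nbLp=k/2$. By Chernoff's bound, it exceeds $k$ with probability at most $e^{-k/6}$. If it does not, all these examples are among the $k$ nearest neighbors of $X_i$. Hence $H(\cS)\subseteq G_k$ except with probability $ne^{-k/6}\le ne^{-s}$. Under the assumption of (ii), this is at most $\delta$. Adding it to the bounds of Step (III) proves both conclusions. \qed

\subsection{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}
\shortsection{Problem setup}
Let $W$ bisect some ball $B_p(x)$ with $x\in\Omega$. Then
\[
Z=\{z\in\Omega:g_W(z)=1/2\}
\]
is nonempty and compact. Since $B_p(y)\subseteq\cO(y)$, we have $g_W>3/4$ on $W\setminus\partial W$ and $g_W<1/4$ on $W^c\setminus\partial W$. By continuity of $g_W$ and convexity of $\Omega$,
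\begin{equation}\label{eq:cross}
\text{every segment from $(\Omega\cap W)\setminus\partial W$ to $(\Omega\cap W^c)\setminus\partial W$ meets $Z$.}
\end{equation}

\shortsection{Summary}
Steps (I) and (II) prove the two properties of the length $h$ in \eqref{eq:h}, which is positive and continuous. Step (III) combines them to prove part (a). Step (IV) proves part (b). The norm is Euclidean in the first three steps.

\shortsection{Step (I)}
We claim that for Borel sets $A,A'\subseteq B_p(x)$,
\begin{equation}\label{eq:mid}
\operatorname{dist}(A,A')\ge2h(x)\quad\Longrightarrow\quad\mu(A)\mu(A')\le p^2/9.
\end{equation}
For $y\in A$ and $y'\in A'$, the parallelogram law gives
\[
\Big\|\frac{y+y'}2-x\Big\|^2=\frac{\|y-x\|^2+\|y'-x\|^2}2-\frac{\|y-y'\|^2}4\le r_p(x)^2-h(x)^2=r_{p/3}(x)^2.
\]
All midpoints thus lie in $B_{p/3}(x)$, and Lemma~\ref{lem:prekopa} with $t=1/2$ proves \eqref{eq:mid}.

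\shortsection{Step (II)}
With $L=8\cdot10^4$, we claim that
\begin{equation}\label{eq:stable}
\|y-x\|\le h(x)\quad\Longrightarrow\quad\mu\big(B_p(x)\setminus\cO(y)\big)\le2p/9.
\end{equation}
Translate so that $x=0$, and write $r=r_p(0)$, $h=h(0)$ and $B=B(0,r)$. The case $y=0$ is trivial, so let $0<\|y\|\le h$. Let $m$ be a median of $z\mapsto\langle y,z\rangle$ under $\mu$ conditioned on $B$.

The set $\{z\in B:\langle y,z\rangle\ge m\}$ has mass at least $p/2$. Its distance from $\{z\in B:\langle y,z\rangle\le m-2h^2\}$ is at least $2h^2/\|y\|\ge2h$. By \eqref{eq:mid}, the latter set has mass at most $2p/9$. In the same way, $\{z\in B:\langle y,z\rangle\ge m+2h^2\}$ has mass at most $2p/9$. Expanding the squares shows that each of the inequalities
\[
\|z-y\|^2\le r^2-2m+5h^2=:\rho_+^2,\qquad \|z+y\|^2\le r^2+2m+5h^2=:\rho_-^2
\]
holds on a subset of $B$ of mass at least $7p/9$. In particular, both right-hand sides are nonnegative, and we take $\rho_\pm\ge0$.

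It remains to show that $B(y,\rho_+)\subseteq\cO(y)$. We bound its mass using the reflected ball $B(-y,\rho_-)$. Joint concavity of $\log F$ gives
\[
\frac{7p}9\,F(y,\rho_+)\le F(-y,\rho_-)\,F(y,\rho_+)\le F\Big(0,\frac{\rho_++\rho_-}2\Big)^2\le F\big(0,\sqrt{r^2+5h^2}\big)^2.
\]
The function $\tau\mapsto\log F(0,\sqrt\tau)$ is concave, being a nondecreasing concave function of a concave function. It rises by $\log3$ on $[r^2-h^2,r^2]$. It therefore rises by at most $5\log3$ on $[r^2,r^2+5h^2]$. Consequently
\[
F(y,\rho_+)\le\frac9{7p}\,(3^5p)^2=\frac{3^{12}}7\,p<Lp .
\]
So $\rho_+<r_{Lp}(y)$, which proves \eqref{eq:stable}.

\shortsection{Step (III)}
Choose $x^*\in Z$ minimizing $h$ on $Z$. Suppose that $y$ is within distance $h(x^*)$ of some $z\in Z$. Then $\|y-z\|\le h(z)$, and $W$ bisects $B_p(z)$. By \eqref{eq:stable}, the orbit $\cO(y)$ contains mass at least $p/2-2p/9>p/4$ from each of $W$ and $W^c$. Hence $y\in\partial W$.

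Put $Q=B_p(x^*)\cap\Omega$, $A=(Q\cap W)\setminus\partial W$ and $A'=(Q\cap W^c)\setminus\partial W$. By \eqref{eq:cross}, a segment from $A$ to $A'$ contains a point of $Z$. By the previous paragraph, both endpoints are farther than $h(x^*)$ from that point. Thus $\operatorname{dist}(A,A')\ge2h(x^*)$, and \eqref{eq:mid} gives $\min\{\mu(A),\mu(A')\}\le p/3$.

On the other hand, $W$ bisects $B_p(x^*)$, so both sets have mass at least $p/2-\mu(\partial W)$. Therefore $\mu(\partial W)\ge p/6$, which proves (a).

\shortsection{Step (IV)}
Now take any norm and $L=2$. Put $D=20(d+\log(1/p))\ge20$, so that $\gamma=1/(128D)$. Let $f^*=\sup f$, which is finite for a log-concave density. For every $y$ and every $0<r\le\infty$, a change of variables gives
\begin{equation}\label{eq:half}
F(y,r/2)=2^{-d}\int_{B(y,r)}f\Big(\frac{y+z}2\Big)dz\ge2^{-d}\sqrt{f(y)}\int_{B(y,r)}\sqrt{f(z)}\,dz .
\end{equation}
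Taking $r=\infty$ and the supremum over $y$ yields $\int\sqrt f\le2^d/\sqrt{f^*}$. The set $E=\{y:\sqrt{f(y)/f^*}<2^de^{-D}\}$ therefore satisfies
\[
\mu(E)\le4^de^{-D}\le pe^{-D/2}\le\gamma p.
\]
For $y\notin E$, apply \eqref{eq:half} with $r=r_p(y)$ and use $\sqrt f\ge f/\sqrt{f^*}$. This gives $F(y,r/2)\ge e^{-D}p$. By concavity, the slope of $\log F(y,\cdot)$ beyond $r$ is at most $2D/r$. Since $e^{1/2}<2$,
\begin{equation}\label{eq:growth}
r_{2p}(y)\ge\Big(1+\frac1{4D}\Big)r_p(y)\qquad\text{for }y\notin E.
\end{equation}

Choose $x^*\in Z$ minimizing $r_p$ on $Z$. Put $r^*=r_p(x^*)$ and $\eta=r^*/(16D)$. Suppose that $y\notin E$ is within distance $\eta$ of some $z\in Z$. Then $r_p(y)\ge r_p(z)-\eta\ge r^*/2$, so \eqref{eq:growth} gives
\[
r_{2p}(y)\ge r_p(y)+2\eta\ge r_p(z)+\eta.
\]
Hence $\cO(y)\supseteq B_p(z)$, and $y\in\partial W$.

Put $Q=B_p(x^*)\cap\Omega$, and obtain $A$ and $A'$ by removing $\partial W\cup E$ from $Q\cap W$ and $Q\cap W^c$. By \eqref{eq:cross} and the previous paragraph, these sets are at distance at least $2\eta$. The diameter of $Q$ is at most $2r^*$. If $\mu(\partial W)<\gamma p$, both sets have mass at least $p/2-2\gamma p\ge p/4$. Lemma~\ref{lem:iso} would then give
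\[
2\gamma p>\mu(\partial W\cup E)\ge\frac{\eta}{r^*}\cdot\frac p4=\frac p{64D}=2\gamma p,
\]
a contradiction. This proves (b). \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition both $P$ and $\mu$ on a large ball. This preserves log-concavity of $\mu$ and the ratio $b/a$ in \eqref{eq:sandwich}. As the radius grows, the law of the conditioned sample converges to that of $\cS$ in total variation. We may therefore assume that $\mu$ has compact support.

For the Euclidean norm, apply Proposition~\ref{prop:cover} with $L=8\cdot10^4$ and $\gamma=1/6$, as Theorem~\ref{thm:boundary}(a) permits. Note that $Lp=k/(2bn)<1$.

For a general norm, use $L=2$, $p=k/(4bn)$ and Theorem~\ref{thm:boundary}(b). If $\kappa\le n$, then $\log(1/p)\le\log(4n^2)\le4\log n$, which gives the stated $s$ for a small enough $c$. If $\kappa>n$, then $s<1$ and both conclusions are vacuous.
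\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
Condition on the group memberships, and let $n_j$ be the group sizes. Apply Theorem~\ref{thm:main} to the $k$-nearest neighbor graph of each group with $n_j>k$. All these graphs are connected except with probability $\sum_j9n_je^{-ck/\kappa}=9ne^{-ck/\kappa}$. If no edge of $G_k$ joins two groups, then every nonempty group has more than $k$ examples, and $G_k$ is the disjoint union of these graphs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Apply Theorem~\ref{thm:main} with $k'=\lceil k/2\rceil$. Let $j\le ck/(2\kappa)$ examples be replaced, so that $j\le\lfloor k/2\rfloor$. On the event in conclusion (i), the unchanged examples induce a connected subgraph of $G_{k'}$. Inserting $j$ points raises each neighbor rank by at most $j$, and $k'+j\le k$. This subgraph is therefore contained in the new graph. Each inserted point has an unchanged example among its $k$ neighbors, because $j\le k$.
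\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\shortsection{Part (a)}
First let $d=1$. Split $[0,1]$ into $J=\lfloor n/(12k)\rfloor$ equal cells. For large $n$, we have $J\ge n/(24k)\ge\sqrt n/24$. Split each cell into equal thirds, with densities proportional to $\kappa$, $1$ and $\kappa$. Each outer third has expected count at least $4k$. Each middle third has expected count at most $12k/\kappa\le0.24\log n$.

Call a cell \emph{blocking} if its middle third is empty and each outer third contains at least $k+1$ examples. No edge crosses the middle third of such a cell. Indeed, every example has $k$ other examples in the outer third on its own side, and these are closer than any example across the gap.

If the sample size is Poisson with mean $n$, counts in disjoint intervals are independent. Also $\Pr(\mathrm{Poisson}(4k)\le k)\le(4/e^3)^k\le1/5$. The cells are thus blocking independently, each with probability at least $n^{-0.24}/2$. The Poisson size equals $n$ with probability at least $1/(e\sqrt n)$. For a sample of size $n$, the graph is therefore connected with probability at most
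\[
e\sqrt n\,\exp\big(-n^{0.26}/48\big)\longrightarrow0 .
\]
For $d>1$, take the product with the uniform distribution on $[0,\varepsilon]^{d-1}$. For fixed $n$, the graph converges almost surely to the one-dimensional graph as $\varepsilon\to0$, since the latter has no ties. Choosing $\varepsilon$ small enough for each $n$ proves the claim.

\shortsection{Part (b)}
Fix $n$ and let $d\to\infty$. By the multivariate central limit theorem, the variables $(\|X_i\|^2-d)/\sqrt{2d}$ and $-\langle X_i,X_j\rangle/\sqrt d$, for $i<j$, converge jointly to independent standard normals $\xi_i$ and $\zeta_{ij}$. Put $\zeta_{ji}=\zeta_{ij}$. The limit has no ties, so the neighbor rankings converge in distribution. In the limit, example $j$ ranks the others by increasing score $\xi_i+\sqrt2\,\zeta_{ij}$. It suffices to prove the claim in this model and then choose $d(n)$ large.

Put $\ell=\sqrt{2\log n}$, and let $i^*$ maximize $\xi_i$. With probability tending to one, $\xi_{i^*}\ge0.99\ell$. Since $i^*$ is independent of the $\zeta_{ij}$, also $\min_{j\ne i^*}\zeta_{i^*j}\ge-\ell$ with probability tending to one. On these events, $i^*$ has score at least $-0.43\ell$ in every ranking.

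For fixed $j$, the $n-1$ scores are independent $\mathcal N(0,3)$ variables. The number below $-0.43\ell$ is binomial with mean $n^{1-0.43^2/3+o(1)}$, and $1-0.43^2/3>0.938$. By Chernoff's bound and a union bound, this number exceeds $n^{0.93}$ for every $j$ with probability tending to one. Then $i^*$ is not among the $k$ nearest neighbors of any example, so it is isolated in the mutual graph.

\shortsection{Part (c)}
Mix the uniform distributions on $[0,1]^d$ and $[0,0.01]^d$ with equal weights. Every nonempty superlevel set in $[0,1]^d$ is a cube. Given the group memberships, each squared distance is a sum of $d$ independent terms in $[0,1]$. Their mean is at most $1/6$ within a group and at least $0.328$ across groups.

By Hoeffding's inequality, except with probability $n^2e^{-d/100}\to0$, all squared distances within groups are below $d/4$ and all those across groups are above $d/4$. With probability tending to one, both groups have more than $n/3+1$ examples. For $k\le n/3$, no edge then joins the two groups. \qed

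\end{document}
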